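\documentclass[journal,onecolumn,letterpaper,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{fact}{Fact}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\huge The Asymptotic Performance/Complexity Trade-off of Verification-Based Recovery in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Verification-based algorithms recover a sparse signal by forming linear combinations of its measurements and noticing which of them are equal. We determine, to first order in the exponent, how many such operations are needed for a given number of measurements, when both the sensing matrix and the verification rules may be chosen freely. Let the signal have length $n$ and, on average, $k=\alpha n$ non-zero elements with a continuous distribution. For fixed $\alpha$ and $(\alpha+\delta)n$ measurements, the least number of operations per signal element is $2^{(1+o(1))h(\alpha)/(2\delta)}$ as $\delta\to0$, where $h$ is the binary entropy. For $\alpha\to0$ and $rk$ measurements with $1<r\le2$, the least total number is $\max\{k,\sqrt n\}\,(n/k)^{(2-r)/(2r-2)+o(1)}$. In particular, when $\sqrt n\le k=o(n)$, the oversampling threshold for recovery with $O(n)$ operations is $4/3$. The lower bounds are unconditional and hold for dense and even adaptive measurements. They are met by non-adaptive sparse sensing graphs.
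\end{abstract}

\section{Introduction}
In compressed sensing \cite{D06,CRT06}, a signal $\underline V\in\R^n$ with about $k$ non-zero elements must be recovered from $m$ measurements $\underline C=\underline V\G$, where $\G\in\R^{n\times m}$ is the \emph{sensing matrix}. A scheme is judged by its \emph{oversampling ratio} $m/k$ and by the complexity of its decoder. For noiseless measurements of a random signal, every ratio above one is achievable if complexity is ignored \cite{WV10}.

Among the fastest decoders are the \emph{verification-based} (VB) algorithms of Luby and Mitzenmacher (LM) \cite{LM05}, Sarvotham, Baron and Baraniuk (SBB) \cite{SBB06}, and Xu and Hassibi (XH) \cite{XH07}. They look for measurements that are zero or equal to each other, infer some signal elements, subtract them, and repeat. Eftekhari, Banihashemi and Lambadaris \cite{EBL10} computed the success thresholds of these algorithms on random regular graphs, with the aim of comparing their performance/complexity trade-offs. The thresholds they found are far from the limit of \cite{WV10}. The analysis was developed further in \cite{EHBL11}, and the thresholds were improved by irregular graphs \cite{EBL12} and by spatial coupling \cite{KP10}. Zhang and Pfister \cite{ZP09} showed that verification works at oversampling ratio $3$ as $k/n\to0$.

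Stronger verification rules do better. On the $q$-ary symmetric channel with large $q$, which is the coding counterpart of this problem, Shokrollahi and Wang \cite{SW04} and Zhang and Pfister \cite{ZP11} approach capacity by passing lists of candidate values. The lists in this result are unbounded, and \cite[Remark 2.4]{ZP11} notes the lack of explicit bounds on the size needed. Each of these works analyzes particular rules on particular graphs. They leave open the best trade-off that verification can offer.

Our goal is to find this trade-off. We allow every real sensing matrix, and every decoder that handles the measurements only through linear operations and tests of equality. Theorem~\ref{thm:dense} shows that at a fixed density the complexity per signal element must be exponential in the inverse of the gap to the limit of \cite{WV10}, and it gives the exact exponent. With a known support, a logarithmic dependence on the inverse gap suffices \cite{LMSS01}. Theorem~\ref{thm:sparse} gives the exact complexity exponent for sparse signals at every oversampling ratio in $(1,2]$. To our knowledge, neither a lower bound for this whole class nor decoders with these exponents were known.

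The lower bounds concern verification, not arbitrary algorithms. Approximate message passing reaches ratio one by using the magnitudes of the measurements \cite{DJM13}. The decoder of Li \emph{et al.} \cite{LYPPR} reaches ratio $2+\epsilon$ in time $O(k)$ by computing relative phases. Both lie outside the class studied here.

Several ideas are borrowed. Our decoder model is an analogue of the generic group model \cite{Sh97}, and bounding the number of informative equalities by a dimension follows Yun's argument for multiple discrete logarithms \cite{Yun15}. That count alone gives nothing when $k$ is proportional to $n$. The new step is to describe which values were equal by revealing a few elements of the support, chosen as in Bondy's theorem \cite{Bo72}. The constructions draw on meet-in-the-middle search \cite{HS74}, generalized concatenation \cite{BZ74}, heavy-tailed degree distributions \cite{LMSS01}, and verification by two equal checks \cite{LM05,SBB06,KLS05}.

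Section~\ref{sec:back} defines the model and Section~\ref{sec:main} states the trade-off. The lower bounds are proved in Section~\ref{sec:lower}, and the matching schemes are given in Section~\ref{sec:upper}. Section~\ref{sec:gen} treats adaptive measurements, finite alphabets and polynomial tests. Section~\ref{sec:num} gives numerical values. Two probabilistic lemmas are proved in the Appendix.

\section{Background}
\label{sec:back}
\subsection{Sensing Graph and Input Distribution}
We use the input model of \cite{EBL10}. The signal elements are independent. Each is zero with probability $1-\alpha$, and otherwise follows a continuous (atomless) distribution $f$. We call $\alpha$ the \emph{density factor}, put $k=\alpha n$, and denote the support set by $\K$. The \emph{sensing graph} joins element $i$ to measurement $j$, also called a \emph{check}, when $G_{ij}\neq0$. Recovery is \emph{successful} if the whole signal is found exactly. Probabilities refer to the signal and to any randomness in the matrix or decoder.

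Logarithms are to base two, and $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. We write $\binom{a}{\le z}=\sum_{i\le z}\binom ai$, which is at most $(ea/z)^z$ for $1\le z\le a$.

\subsection{Verification-Based Decoders}
\begin{definition}
\label{def:vb}
A \emph{VB decoder} builds a list of real values $u_0,u_1,\ldots$, with $u_0=0$. Steps $1,\ldots,m$ append the measurements. Each later step appends $au_i+bu_j$, for earlier indices $i,j$ and real constants $a,b$ chosen by the decoder. After step $t$ the decoder receives a \emph{report}: the least $s<t$ with $u_s=u_t$, or the statement that there is none. On stopping, it assigns an entry of the list, by default $u_0$, to each signal element. Its choices may depend in any way on $\G$, the input distribution, private randomness and the reports, but not otherwise on the values. Its \emph{cost} is the maximum number of steps.
\end{definition}

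The reports reveal all equalities in the list, as a hash table would. Computation that does not involve measured values is free, which only strengthens the lower bounds. In our constructions that work consists of enumeration and of look-ups in tables that depend only on the matrix.

The LM, SBB and XH algorithms are VB decoders. On a graph with unit weights, their cost is linear in the size of the graph. List-message passing \cite{SW04,ZP11} is also a VB decoder. Its cost per signal element is polynomial in the node degrees, the list size and the number of iterations.

Fix $\G$ and a deterministic decoder. Each entry is $u_t=\underline V\varphi_t$, where the \emph{form} $\varphi_t$ is a vector in the column space of $\G$ that is determined by the earlier reports. The \emph{ideal run} on a set $\K$ is the run in which $u_s$ and $u_t$ are treated as equal exactly when $\varphi_s$ and $\varphi_t$ agree on the coordinates in $\K$. We call $\K$ \emph{recoverable} if, in this run, the form assigned to each element $i$ agrees on $\K$ with the $i$th unit vector. The next lemma is the usual absence of false verification \cite[Theorem 1]{EBL10}.

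\begin{lemma}
\label{lem:ideal}
Given that the support is $\K$, the decoder almost surely follows the ideal run on $\K$. It succeeds with probability one if $\K$ is recoverable, and with probability zero otherwise.
\end{lemma}
\begin{IEEEproof}
If a fixed form $\varphi$ has a non-zero coordinate $i\in\K$, then $\Pr(\underline V\varphi=0)=0$, as one sees by conditioning on all elements except $i$. Apply this to the finitely many differences $\varphi_t-\varphi_s$ of the ideal run, and to the differences between its output forms and the unit vectors. Induction on the steps shows that the two runs coincide, and the claim about the output follows.
\end{IEEEproof}

We shall also use peeling with known erasure positions, which is the Genie algorithm of \cite{EBL10}. It uses only subtractions and works over any field.

\begin{fact}[Erasure Recovery \cite{LMSS01}]
Let $p\in[0,1]$ and $\epsilon\in(0,1)$. For large $M$ there is a $0/1$ matrix with $M$ rows, at most $(p+\epsilon)M$ columns and $O(M\log(2/\epsilon))$ ones, with the following property. If each entry of a vector of length $M$ is erased independently with probability at most $p$, then peeling recovers the vector from its unerased entries and its product with the matrix, with probability tending to one as $M\to\infty$.
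\end{fact}
For fixed $\epsilon$ the convergence can be taken uniform in $p$: round $p$ up to a multiple of $\epsilon/2$ and apply the Fact with $\epsilon/2$.

\section{The Performance/Complexity Trade-off}
\label{sec:main}
Fix $\alpha\in(0,1)$ and $\delta>0$. Let $\chi(\alpha,\delta)$ be the infimum of the numbers $\chi$ such that, for all large $n$, there are a matrix with $m\le(\alpha+\delta)n$ and a VB decoder of cost at most $\chi n$, with success probability tending to one.

\begin{theorem}
\label{thm:dense}
For $0<\delta<\min\{\alpha,1-\alpha\}$,
\begin{equation}
\label{eq:explicit}
\chi(\alpha,\delta)\ge(\delta/e)^{3/2}\,2^{h(\alpha)/(2\delta)}.
\end{equation}
The exponent is exact:
\[
\lim_{\delta\to0}\ \delta\log\chi(\alpha,\delta)=\frac{h(\alpha)}2 .
\]
\end{theorem}

Thus list-message passing cannot work at gap $\delta$ on any graphs unless its list size, its node degrees or its number of iterations is $2^{\Omega(1/\delta)}$.

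The second theorem covers both small fixed densities and sublinear sparsity.

\begin{theorem}
\label{thm:sparse}
Let $1<r\le2$ and $\epsilon>0$, and put
\[
\sigma=\frac{2-r}{2r-2}.
\]
There is $\alpha_0>0$, depending only on $r$ and $\epsilon$, such that the following hold whenever $\alpha=\alpha(n)\le\alpha_0$ and $k=\alpha n\to\infty$.
\begin{enumerate}
\item[(a)] For any matrices with $m\le rk$, any VB decoders of cost at most $\max\{k,\sqrt n\}(n/k)^{\sigma-\epsilon}$ have success probability tending to zero.
\item[(b)] There are matrices with $m\le rk$ and VB decoders of cost at most $\max\{k,\sqrt n\}(n/k)^{\sigma+\epsilon}$ whose success probability tends to one.
\end{enumerate}
\end{theorem}

The schemes in both theorems do not depend on $f$, and their sensing graphs have $O(n)$ edges. Since $\sigma=1$ at $r=4/3$, we obtain the following threshold.

\begin{corollary}
\label{cor:43}
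Let $\sqrt n\le k=o(n)$. VB recovery from $rk$ measurements at cost $O(n)$ is possible for every $r>4/3$ and impossible for every $r<4/3$.
\end{corollary}

For $r>2$ and $\sqrt n\le k=o(n)$, the case $r=2$ shows that the optimal cost is $k(n/k)^{o(1)}$. We do not determine the exponent when $r>2$ and $k<\sqrt n$.

\section{Lower Bound Framework}
\label{sec:lower}
Of the $m$ measurements, $|\K|$ are needed for the values of the non-zero elements. The support must be learned from at most $m-|\K|$ independent equalities. The following theorem limits what these can reveal.

\begin{theorem}
\label{thm:count}
For any $\G\in\R^{n\times m}$, any deterministic VB decoder of cost at most $S$ and any integer $z\ge1$, the number of recoverable sets of size at least $m-z$ is at most
\[
\min\left\{\binom{S^2}{\le z},\ \binom{S}{\le z}^{2}\binom{n}{\le z}\right\}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\K$ be such a set, and consider its ideal run. The reports determine $\K$, since $i\notin\K$ exactly when the entry assigned to $i$ is $u_0$ or was reported equal to $u_0$. It therefore suffices to describe the reports.

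Write $s(t)$ for the index reported at step $t$, if there is one, and put $\mathcal Z_0=\emptyset$. Call step $t$ \emph{informative} if $s(t)$ exists and
\[
\supp(\varphi_t-\varphi_{s(t)})\not\subseteq\mathcal Z_{t-1}.
\]
In that case put $\mathcal Z_t=\mathcal Z_{t-1}\cup\supp(\varphi_t-\varphi_{s(t)})$. Otherwise put $\mathcal Z_t=\mathcal Z_{t-1}$. Every $\mathcal Z_t$ is disjoint from $\K$. Let $\mathcal T$ be the set of informative steps.

\emph{There are at most $z$ informative steps.} The vectors $\varphi_t-\varphi_{s(t)}$, $t\in\mathcal T$, are linearly independent, because each is non-zero at a coordinate where all the earlier ones vanish. The forms of the run span a space of dimension at most $m$. Restriction to $\K$ maps this space onto $\R^{\K}$, because $\K$ is recoverable. Our vectors lie in the kernel of this map, so $|\mathcal T|\le m-|\K|\le z$.

\emph{The other reports can be predicted.} Let $t\notin\mathcal T$. Every $s<t$ for which $\varphi_s$ agrees with $\varphi_t$ outside $\mathcal Z_{t-1}$ satisfies $u_s=u_t$. If $s(t)$ exists, it is such an index. Hence the report is the least such $s$, and is empty if there is none. Both $\varphi_t$ and $\mathcal Z_{t-1}$ are determined by the earlier reports.

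It follows that the whole run can be replayed from the set of pairs $\{(s(t),t):t\in\mathcal T\}$. There are at most $S^2$ possible pairs, which gives the first bound.

\emph{The pairing can be replaced by a part of the support.} Let $\mathcal P=\{s(t):t\in\mathcal T\}$. Each index in $\mathcal P$ is the first occurrence of its value, so the forms $\varphi_s$, $s\in\mathcal P$, have distinct restrictions to $\K$. They already have distinct restrictions to some $\mathcal Q\subseteq\K$ with $|\mathcal Q|\le|\mathcal P|\le z$. To find it, start with $\mathcal Q=\emptyset$. While two of the forms agree on $\mathcal Q$, add a coordinate of $\K$ at which they differ. Each addition increases the number of distinct restrictions.

For $t\in\mathcal T$, the index $s(t)$ is now the only $s\in\mathcal P$ with $s<t$ for which $\varphi_s$ agrees with $\varphi_t$ on $\mathcal Q$. The run can therefore be replayed from the three unordered sets
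\[
\mathcal T\subseteq\{1,\ldots,S\},\qquad \mathcal P\subseteq\{0,\ldots,S-1\},\qquad \mathcal Q\subseteq\{1,\ldots,n\}.
\]
Each has at most $z$ elements, which gives the second bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:explicit} and of Theorem~\ref{thm:sparse}(a)]
Let $k\to\infty$, with $\alpha$ either fixed or at most $1/2$. By Chebyshev's inequality, $\big||\K|-k\big|\le k^{2/3}$ with probability $1-o(1)$. Each set of such a size has probability at most
\[
2^{-nh(\alpha)+k^{2/3}|\log((1-\alpha)/\alpha)|}=2^{-(1-o(1))nh(\alpha)}.
\]
Suppose that decoders of cost at most $S$ succeed with probability bounded away from zero along a subsequence. By averaging, we may take the matrices and decoders to be deterministic. By Lemma~\ref{lem:ideal}, at least $2^{(1-o(1))nh(\alpha)}$ sets of size at least $k-k^{2/3}$ are recoverable. In particular $S\ge m\ge k-k^{2/3}$. For any positive integer $z$ with $m-k+k^{2/3}\le z\le\min\{S,n\}$, Theorem~\ref{thm:count} gives
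\begin{equation}
\label{eq:master}
2^{(1-o(1))nh(\alpha)/z}\le\min\left\{\frac{eS^2}{z},\ \frac{e^3S^2n}{z^3}\right\}.
\end{equation}

For fixed $\alpha$, take $S=\lfloor\chi n\rfloor$ and $z=\lceil\delta n+k^{2/3}\rceil$. This choice is admissible for large $n$, because $\delta<\min\{\alpha,1-\alpha\}$. The second bound in \eqref{eq:master} yields $2^{h(\alpha)/\delta}\le e^3\chi^2/\delta^3$, which is \eqref{eq:explicit}.

For Theorem~\ref{thm:sparse}(a), take $z=\lceil(r-1)k+k^{2/3}\rceil$. For large $k$ we have $z\le\min\{2S,n\}$, so we apply \eqref{eq:master} with $2S$ in place of $S$. Use $nh(\alpha)\ge k\log(1/\alpha)$ and $1/(r-1)=1+2\sigma$. For a constant $c>0$ depending only on $r$, we get
\[
S^2\ge c\max\{k,k^3/n\}\,\alpha^{-1-2\sigma+o(1)}=c\max\{n,k^2\}\,\alpha^{-2\sigma+o(1)},
\]
where $o(1)\to0$ as $k\to\infty$. If $\alpha_0^{\epsilon}<c$ and $k$ is large, this contradicts $S\le\max\{k,\sqrt n\}\alpha^{-\sigma+\epsilon}$.
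\end{IEEEproof}

\section{Encoding and Recovery Algorithms}
\label{sec:upper}
By Lemma~\ref{lem:ideal}, we may analyze ideal runs: two values are equal exactly when their forms agree on $\K$. A decoder stops if it reaches its stated cost. Random matrices can be fixed at the end by averaging.

\subsection{Fixed Density Factor}
\label{sec:fixed}
We first describe a decoder that requests measurements as it needs them, and then remove the requests.

\textbf{Cells and groups.} Divide the signal into \emph{cells} of $\ell$ elements. The \emph{weight} of a cell is its number of non-zero elements. It equals $j$ with probability $p_j=\binom\ell j\alpha^j(1-\alpha)^{\ell-j}$. Let $g_1,\ldots,g_\ell$ be the linear forms on a cell given by the rows of an $\ell\times\ell$ Cauchy matrix. Recall that every square submatrix of a Cauchy matrix is invertible.

There are rounds $j=0,\ldots,\ell-1$. For round $j$, the cells are divided in advance into \emph{groups} of $N_j$ cells. The integers $\ell$ and $N_j$ do not depend on $n$. The $O(1)$ elements left over by divisibility are measured directly.

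At the start of round $j$, the decoder has the values of $g_1,\ldots,g_j$ on every cell. It has also identified and recovered all cells of weight less than $j$. The other cells are \emph{open}. The round must find the value $y_i$ of $g_{j+1}$ on each open cell $i$, and recover the cells of weight $j$. After the last round, all remaining cells are recovered by inverting the Cauchy matrix.

\textbf{Predictions.} Let $i$ be an open cell and $\mathcal J$ a set of $j$ positions in it. Exactly one vector supported in $\mathcal J$ has the same values of $g_1,\ldots,g_j$ as the cell. Let $\hat y_i(\mathcal J)$ be the value of $g_{j+1}$ on that vector. This is a linear combination of known values, and it is zero if $j=0$.

The error $y_i-\hat y_i(\mathcal J)$ is a non-trivial combination of $g_1,\ldots,g_{j+1}$ whose coefficients on $\mathcal J$ vanish. No other coefficient in the cell vanishes, since that would give a singular submatrix of order $j+1$. An open cell has weight at least $j$. Hence
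\begin{equation}
\label{eq:pred}
y_i=\hat y_i(\mathcal J)\quad\Longleftrightarrow\quad\text{cell $i$ has support exactly $\mathcal J$}.
\end{equation}

\textbf{Decoding a group.} Write $N=N_j$ and $R_j=\lfloor p_jN+N^{2/3}\rfloor$. Let $H$ be an $N\times N$ Cauchy matrix, and put $F_s=\sum_iH_{si}y_i$, where the sum is over the cells of the group. The terms of the recovered cells are known. Suppose that $N'$ cells of the group are open. For $s=1,\ldots,N'$, the decoder does the following.
\begin{enumerate}
\item Request $F_s$. If $s=N'$, solve for all $y_i$ and stop.
\item Put $R=N'-s+1$. If $R\le R_j$, carry out the next two steps for each set $\mathcal W$ of $R$ open cells.
\item Eliminate the $s-1$ unknowns outside $\mathcal W$ from $F_1,\ldots,F_s$. This produces the value $F=\sum_{i\in\mathcal W}\lambda_iy_i$. Every $\lambda_i$ is non-zero, because the submatrices of order $s$ are invertible.
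\item Split $\mathcal W$ as evenly as possible into $\mathcal W_1$ and $\mathcal W_2$. Form the two lists
\[
\sum_{i\in\mathcal W_1}\lambda_i\hat y_i(\mathcal J_i)\qquad\text{and}\qquad F-\sum_{i\in\mathcal W_2}\lambda_i\hat y_i(\mathcal J_i),
\]
over all choices of the sets $\mathcal J_i$. If the lists share a value, accept the corresponding predictions, solve for the other $s-1$ unknowns, and stop.
\end{enumerate}
The cells are disjoint. So a shared value occurs exactly when the chosen prediction is correct in every cell of $\mathcal W$. By \eqref{eq:pred}, such a choice exists exactly when all these cells have weight $j$. After stopping, the decoder compares each $y_i$ with its predictions and thereby recovers all cells of weight $j$. It can also compute every $F_s$ that it did not request.

Suppose the group has $w$ cells of weight $j$ and $w^+$ heavier cells, so that $N'=w+w^+$. The number $\xi$ of requests depends only on $w$ and $w^+$, and it is at most $N$. If $w\le1$, then $\xi\le N'\le w^++1$. If $2\le w\le R_j$, the search succeeds when $R=w$, that is, at $s=w^++1$. Hoeffding's inequality bounds the probability that $w>R_j$, and gives
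\begin{equation}
\label{eq:requests}
\E\xi\le N\sum_{i>j}p_i+1+Ne^{-2N^{1/3}}.
\end{equation}

\textbf{Removing the requests.} For each pair $(j,s)$, form the vector of the values $F_s$ over all groups of round $j$. Measure it with the matrix of the Fact, taking $p=\Pr(\xi\ge s)$ and $\epsilon=N_j^{-2}$. These are fixed linear measurements of the signal.

The decoder advances all groups together. The groups that have stopped compute their own $F_s$. The others are erasures at known positions. The events $\{\xi\ge s\}$ are independent between groups, so peeling supplies the requested values with probability tending to one. There are only finitely many pairs $(j,s)$, so the whole decoder succeeds with probability tending to one.

\begin{IEEEproof}[Completion of the proof of Theorem~\ref{thm:dense}]
Round $j$ uses at most $\E\xi+1/N_j$ measurements per group. We have $\sum_{j=0}^{\ell-1}\sum_{i>j}p_i=\ell\alpha$. Thus \eqref{eq:requests} gives
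\begin{equation}
\label{eq:rate}
\limsup_{n\to\infty}\frac mn\le\alpha+\frac1\ell\sum_{j=0}^{\ell-1}\frac{1+o(1)}{N_j},
\end{equation}
where $o(1)\to0$ as $N_j\to\infty$, uniformly in $\alpha$. For fixed $\ell$ and $\alpha$, the cost per group in round $j$, including peeling, is at most
\[
N_j^{O(1)}\binom{N_j}{\le R_j}\binom\ell j^{(R_j+1)/2}\le2^{(a_j+o(1))N_j},\qquad
a_j=p_j\log\frac e{p_j}+\frac{p_j}2\log\binom\ell j.
\]
The entropy of the weight is at most $\log(\ell+1)$. The sum $\sum_jp_j\log\binom\ell j$ is the entropy of the support of a cell given its weight, so it is at most $\ell h(\alpha)$. Therefore
\[
\sum_ja_j\le\frac{\ell h(\alpha)}2+\log\big(e(\ell+1)\big).
\]
Choose
\[
\Lambda=\frac1\delta\left(\frac{h(\alpha)}2+\frac{1+\log(e(\ell+1))}{\ell}\right),\qquad N_j=\lceil\Lambda/a_j\rceil .
\]
For small $\delta$, the right side of \eqref{eq:rate} is less than $\alpha+\delta$. The cost is at most $2^{(1+o(1))\Lambda}n$. Letting $\delta\to0$ and then $\ell\to\infty$ shows that $\limsup_{\delta\to0}\delta\log\chi(\alpha,\delta)\le h(\alpha)/2$. The reverse inequality follows from \eqref{eq:explicit}.
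\end{IEEEproof}

Taking $\ell=1$ and a large constant $N_0$ gives the following by-product. It is uniform in the density, because \eqref{eq:rate} and the Fact are, and because a group costs at most $2^{O(N_0)}$ steps.

\begin{corollary}
\label{cor:coarse}
Fix $\eta>0$. Signals of length $n$, with any density factor $\alpha(n)$ and any continuous $f=f_n$, can be recovered from at most $(\alpha+\eta)n$ measurements at cost $O_\eta(n)$, with probability tending to one.
\end{corollary}

\subsection{Small Density Factor}
\label{sec:small}
The second description in the proof of Theorem~\ref{thm:count} suggests what an optimal scheme should do. Each equality should reveal the position of one non-zero element, and should also confirm a guess on each of its two sides. We therefore split the signal into two parts. Elements of the first part are found from pairs of equal checks, as in SBB. The same checks carry digits of the positions in the second part, and these digits are guessed.

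A small number of leftover elements will be handled by the next lemma. It is a variant of the peeling schemes in \cite{GM11,LYPPR}, and is proved in the Appendix.

\begin{lemma}
\label{lem:clean}
Fix an integer $D_0\ge1$, and let $k'\le n$ be integers with $k'\to\infty$. There are a random matrix with $n$ rows and $66(D_0+1)k'$ columns, and a VB decoder of cost $O(k'(n/k')^{1/D_0})$, for which every fixed set of size at most $k'$ is recoverable with probability $1-o(1)$, uniformly in the set. Each row has at most $3(D_0+1)$ non-zero entries.
\end{lemma}

\textbf{Parameters.} We may assume $\epsilon<1/2$. Choose $0<\rho<r-1$ so close to $r-1$ that
\[
\theta:=\frac{1-\rho}{2\rho}\le\sigma+\epsilon .
\]
Put
\[
\tau=\frac{r-1-\rho}4,\qquad D_0=\lceil1/\epsilon\rceil,\qquad \zeta=\frac{\tau}{66(D_0+1)},\qquad k'=\lfloor\zeta k\rfloor .
\]
Choose an integer $J\ge2$ so large that
\[
\kappa:=\frac{\rho}{\nu(2\rho+\tau)}<1,\qquad\text{where}\quad \nu=\sum_{j=2}^J\frac1{j(j+1)}=\frac12-\frac1{J+1}.
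\]
A large integer $D$ and a small $\beta\in(0,1)$ will be chosen in Lemma~\ref{lem:most}. We assume $\alpha\le\beta/2$. From now on, constants in $O(\cdot)$ depend only on $r$ and $\epsilon$.

Let $b=\lfloor\beta/\alpha\rfloor$, so that $\beta/2\le\alpha b\le\beta$. Form $n_b=\lfloor(1-\rho)n/b\rfloor=\Theta(k)$ disjoint \emph{buckets} of $b$ signal elements. Let $\V_2$ be their union and $\V_1$ the set of remaining elements. Then $\alpha|\V_1|=\rho k+O(1)$. Write the position of an element within its bucket with $D$ digits in base $B=\lceil\alpha^{-1/D}\rceil$.

\textbf{Encoding.} There are three sets of measurements.
\begin{enumerate}
\item The bucket sums form a signal of length $n_b\le2k/\beta$. Its elements are independent, its density factor is at most $\alpha b$, and its non-zero values have a continuous distribution. Measure it by Corollary~\ref{cor:coarse} with $\eta=\tau\beta/2$. This takes at most $(1-\rho+\tau)k$ measurements.

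\item There are $M=\lfloor(2\rho+\tau)k\rfloor$ \emph{main checks}. List the pairs (bucket, digit position) bucket by bucket, and deal them cyclically to these checks. For large $k$, a check receives at most one pair from any bucket. If it receives digit position $d$ of a bucket, each element of that bucket enters the check with its own $d$th digit as coefficient.

Each main check also has $W=\lceil\alpha^{-\epsilon}\sqrt n/k\rceil$ \emph{ports}. The $MW$ ports are labelled by distinct primes, all at least $B$. Each element of $\V_1$ independently chooses degree $j+1$ with probability $1/(\nu j(j+1))$, for $2\le j\le J$. It then chooses that many distinct main checks uniformly, and a uniform port at each. Its coefficient in each of these checks is the label of the chosen port.

\item Apply independent copies of the matrix of Lemma~\ref{lem:clean} to $\V_1$ and to $\V_2$. Each takes at most $\tau k$ measurements.
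\end{enumerate}
The total is at most $(1+\rho+4\tau)k=rk$.

\textbf{Decoding.} There are four stages.
\begin{enumerate}
\item Recover the bucket sums. A bucket is \emph{occupied} if its sum is non-zero. A main check is \emph{light} if at most $(\theta+\epsilon)D$ of its buckets are occupied. A \emph{guess} at a light check assigns a digit to each of its occupied buckets. The value of the guess is the sum of these digits times the corresponding bucket sums. The number of guesses at a light check is at most
\[
L=B^{(\theta+\epsilon)D}=O(\alpha^{-\theta-\epsilon}).
\]

\item For each light check, form the table of all numbers $(c-g)/p$. Here $c$ is the current value of the check, $g$ is the value of a guess, and $p$ is the label of one of its ports. Suppose that two non-zero entries in the current tables of different checks are equal, and that exactly one element of $\V_1$ is attached to both ports involved. Verify that element with the common value. Subtract its contribution from its checks and recompute their tables. Repeat as long as possible.

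\item Subtract the verified elements from the measurements of Lemma~\ref{lem:clean} for $\V_1$, and recover the rest of $\V_1$.

\item Subtract all of $\V_1$ from the main checks. Compare each light check with the values of its guesses. If all $D$ checks of an occupied bucket have a matching guess, assign the bucket sum to the position spelled by the guessed digits. Subtract these elements, and recover the rest of $\V_2$ by Lemma~\ref{lem:clean}.
\end{enumerate}

\begin{lemma}
\label{lem:sound}
Stages 2 and 4 make no false verification, provided the preceding stages are correct.
\end{lemma}
\begin{IEEEproof}
In Stage 2, assume inductively that the earlier verifications were correct. Suppose that $(c-g)/p=(c'-g')/p'\ne0$ at two different checks. We compare the coefficients of the two sides on $\K$.

An element of $\K\cap\V_2$ has coefficients $a/p$ and $a'/p'$, with integers $|a|,|a'|<B$. The equation $ap'=a'p$ forces $p$ to divide $a$. Hence $a=a'=0$.

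A verified element of $\K\cap\V_1$ has coefficient zero on both sides. An unverified one is adjacent either to neither check or to both. In the latter case its port labels $\pi,\pi'$ satisfy $\pi p'=\pi'p$. These are primes and $\pi\ne\pi'$, so $\pi=p$ and $\pi'=p'$.

The common value is therefore the sum of the unverified non-zero elements attached to both ports. There is at least one such element, since the value is non-zero. If only one element is attached to both ports, its verification is correct.

In Stage 4, a match means that every non-zero element in the buckets of the check has the guessed digit. If all $D$ checks of an occupied bucket match, its non-zero elements all have the same $D$ digits. So there is exactly one, and its value is the bucket sum.
\end{IEEEproof}

Call a main check \emph{good} if its buckets contain at most $(\theta+\epsilon)D$ non-zero elements in total, and none of its buckets contains two. Otherwise call it \emph{bad}. A good check is light, and one of its guesses equals the contribution of $\V_2$ exactly. The following lemma is proved in the Appendix.

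\begin{lemma}
\label{lem:most}
The constants $D$ and $\beta$ can be chosen, depending only on $r$ and $\epsilon$, so that both of the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] At most $k'$ non-zero elements of $\V_2$ lie in buckets that have a bad check.
\item[(ii)] Stage 2, run with the true bucket sums, leaves at most $k'$ non-zero elements of $\V_1$ unverified.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sparse}(b)]
Stage 1 succeeds with probability tending to one, by Corollary~\ref{cor:coarse}. Lemmas~\ref{lem:sound} and~\ref{lem:most} show that, with probability tending to one, at most $k'$ non-zero elements are left for each use of Lemma~\ref{lem:clean}. Define each leftover set by running the corresponding stage with correct inputs. It then depends only on $\K$ and on the main checks, so it is independent of the matrix used to recover it. A union bound shows that the whole signal is recovered with probability tending to one.

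Stage 1 costs $O(k)$. A table costs $O(WL)$, and at most $M+(J+1)|\K|$ tables are computed. This number is $O(k)$ on the event $|\K|\le2k$, whose probability tends to one. Stages 3 and 4 cost $O(kL+k\alpha^{-\epsilon})$. Since $kW\le2\max\{k,\sqrt n\}\alpha^{-\epsilon}$ and $\theta\le\sigma+\epsilon$, the total is
\[
O\big(\max\{k,\sqrt n\}\,\alpha^{-\sigma-3\epsilon}\big).
\]
Choose $\alpha_0\le\beta/2$ so small that the implied constant is at most $\alpha_0^{-\epsilon}$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof.
\end{IEEEproof}

\section{Generalization of the Framework}
\label{sec:gen}
\subsection{Adaptive Measurements}
The proof of Theorem~\ref{thm:count} uses two properties of the forms. Each is determined by the earlier reports, and those of one run span a space of dimension at most $m$. The lower bounds therefore remain true if the measurements are chosen adaptively from the reports. They also remain true if one step may form a linear combination of any number of entries. Neither freedom changes the exponents.

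\subsection{The $q$-ary Symmetric Channel}
Replace $\R$ by the field $\mathbb F_q$, and let $f$ be uniform on the non-zero elements. Then $\underline V$ is the error vector of a $q$-ary symmetric channel with error probability $\alpha$, and $\underline C$ is its syndrome in a linear code of rate at least $1-m/n$.

A form that is non-zero on $\K$ now takes the value zero with probability at most $1/(q-1)$. So Lemma~\ref{lem:ideal} holds up to an error probability of $(S^2+1)/(q-1)$. Theorem~\ref{thm:count} holds over every field, and the Cauchy matrices of Section~\ref{sec:fixed} exist when $q$ is large. Hence Theorem~\ref{thm:dense} holds unchanged when $q/n^2\to\infty$. It then gives the optimal cost of VB syndrome decoding, over all linear codes, at gap $\delta$ to the limiting capacity $1-\alpha$.

\subsection{Polynomial Tests}
One may also allow nonlinear rules, while charging for each test. An \emph{algebraic decoder} adaptively asks whether $P(\underline C)=0$, for non-constant polynomials $P$ of its choice. It finally names a set of linearly independent rows of $\G$. It succeeds if this set is $\K$, in which case the signal follows by linear algebra. Its \emph{degree cost} is the maximum, over its runs, of the sum of the degrees of the polynomials tested.

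\begin{theorem}
\label{thm:poly}
An algebraic decoder of degree cost $T$ that is deterministic succeeds with positive probability on at most $\binom{T+z}{z}$ supports of size at least $m-z$. In the setting of Theorem~\ref{thm:dense}, the optimal degree cost per signal element is $2^{(1+o(1))h(\alpha)/\delta}$ as $\delta\to0$. Theorem~\ref{thm:sparse} holds for degree cost with $k(n/k)^{1/(r-1)-\epsilon}$ in (a) and $k(n/k)^{1/(r-1)+\epsilon}$ in (b). Linear tests attain both upper bounds.
\end{theorem}
\begin{IEEEproof}
The count is an adaptive form of the known bounds on zero patterns \cite{He83,RBG01}. Let $U_\K\subseteq\mathbb C^m$ be the span of the rows of $\G$ indexed by $\K$. Since $f$ is continuous, a test is almost surely answered ``yes'' exactly when its polynomial vanishes on $U_\K$. Use this rule to send every linear subspace to a leaf of the decision tree.

We claim the following for every irreducible variety $X\subseteq\mathbb C^m$: the subspaces $U\subseteq X$ with $\dim U\ge\dim X-z$ reach at most $\deg X\cdot\binom{T+z}z$ leaves. This is clear for a single leaf. It is also clear for $z=0$, when $U=X$. Otherwise use induction on the tree, and let the first test $P$ have degree $d$.

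If $P$ vanishes on $X$, all the subspaces enter one subtree and the claim follows. If not, each subspace answering ``yes'' lies in a component of $X\cap\{P=0\}$. These components have dimension $\dim X-1$, and their degrees sum to at most $d\deg X$ by B\'ezout's inequality \cite{He83}. The number of leaves reached is therefore at most
\[
\deg X\left[\binom{T-d+z}{z}+d\binom{T-d+z-1}{z-1}\right]\le\deg X\binom{T+z}z,
\]
by $d$ applications of Pascal's rule. This proves the claim. Take $X=\mathbb C^m$. A support on which the decoder succeeds has $\dim U_\K=|\K|$, and distinct such supports reach distinct leaves. This proves the first statement.

Since $\binom{T+z}z\le(e(1+T/z))^z$, the argument for \eqref{eq:master} gives
\[
e(1+T/z)\ge2^{(1-o(1))nh(\alpha)/z}.
\]
The choices of $z$ in Section~\ref{sec:lower} yield both lower bounds.

For fixed $\alpha$, use the scheme of Section~\ref{sec:fixed}, but test each choice of $(\mathcal J_i)_{i\in\mathcal W}$ separately. This replaces the factor $p_j/2$ in $a_j$ by $p_j$, and hence $h(\alpha)/2$ by $h(\alpha)$. A final zero test on each recovered element gives the support.

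For small $\alpha$, use the scheme of Section~\ref{sec:small} with $\rho=0$ and a small $\tau>0$, and with $M=\lfloor(r-1-3\tau)k\rfloor$ and $\theta=1/(r-1-4\tau)$. Omit the ports and Stage 2. Now $\V_1$ has $O(1)$ non-zero elements in expectation, so Stage 3 recovers it. There are at most $rk$ measurements, and the proof of Lemma~\ref{lem:most}(i) applies unchanged. The decoder makes $O(kL+k\alpha^{-\epsilon})=O(k\alpha^{-\theta-\epsilon})$ linear tests. As $\tau$ and $\epsilon$ are arbitrarily small, this is the stated bound.
\end{IEEEproof}

Thus polynomial tests, charged by their degree, do no better than linear ones. With individual tests, the threshold for cost $O(n)$ is $r=2$. It falls to $4/3$ in Corollary~\ref{cor:43} because a VB decoder compares each new value with its whole list at once.

\section{Numerical Results}
\label{sec:num}
Table~\ref{tab:bound} evaluates \eqref{eq:explicit}. At density factor $0.1$, for example, coming within five percent of the minimum number of measurements takes at least $10^{10}$ operations per signal element. This holds for every sensing matrix and every set of verification rules.

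\begin{table}[h]
\caption{Lower bound on the cost per signal element as $n\to\infty$}
\label{tab:bound}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Oversampling ratio & $1.10$ & $1.05$ & $1.02$\\
\hline\hline
$\alpha=0.1$ & $2.5\times10^{3}$ & $1.0\times10^{10}$ & $3.9\times10^{30}$\\
\hline
$\alpha=0.01$ & $1.0\times10^{7}$ & $5.2\times10^{18}$ & $4.0\times10^{54}$\\
\hline
\end{tabular}
\end{table}

The matching schemes are asymptotic, and their constants have not been optimized. Like the algorithms of \cite{EBL10}, they assume noiseless measurements and exact arithmetic.

\appendices
\section{Detailed Analysis of the Scheme for Small Density}
\subsection{Recovery of the Leftover Elements}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:clean}]
Take $M'=22k'$ bins, each with $b'=\lceil n/M'\rceil$ slots. Place the $n$ elements in distinct slots uniformly at random. Do this three times independently. Write each slot number with $D_0$ digits in base $B'=\lceil(b')^{1/D_0}\rceil$. For each bin, measure the sum of its elements, and the $D_0$ sums weighted by the digits of their slots. This gives $3M'(D_0+1)$ measurements.

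To examine a bin with a non-zero sum, compare its weighted sums with the multiples $0,1,\ldots,B'-1$ of its sum. All $D_0$ weighted sums find a match exactly when the bin has a single non-zero element. The matches give its slot, and the sum gives its value. Subtract the element from its three bins and examine them again. There are $O(k')$ examinations, each of cost $O(B')=O((n/k')^{1/D_0})$.

The procedure can fail only if some $s\ge2$ elements of the support occupy at most $s/2$ bins in each of the three placements. Place these elements one at a time. After $i<s$ of them, the occupied bins have at most $i(b'-1)$ free slots, out of $M'b'-i\ge M'(b'-1)$ in total. So the next element enters an occupied bin with probability at most $s/M'$; if $b'=1$, this probability is zero. At least $s/2$ elements must do so, which has probability at most $2^s(s/M')^{s/2}$ in one placement. Since $8e<22$, the failure probability is at most
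\[
\sum_{s=2}^{k'}\left(\frac{ek'}s\right)^s8^s\left(\frac s{M'}\right)^{3s/2}\le\sum_{s=2}^{k'}\left(\frac s{M'}\right)^{s/2}.
\]
Each term tends to zero and is at most $22^{-s/2}$. The sum tends to zero by dominated convergence.
\end{IEEEproof}

\subsection{Bad Checks}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:most}(i)]
Let $Y_c$ be the number of non-zero elements in the buckets of a main check $c$. It is binomial, and for large $k$,
\[
\E Y_c\le\alpha b\lceil n_bD/M\rceil\le\theta D+1.
\]
For large $D$, the Chernoff bound gives $\Pr(Y_c>(\theta+\epsilon)D)\le e^{-c_0D}$, where $c_0>0$ depends only on $\theta$ and $\epsilon$. A bucket has two or more non-zero elements with probability at most $(\alpha b)^2\le\alpha b\beta$. Hence
\[
\Pr(c\text{ is bad})\le\eta:=e^{-c_0D}+(\theta D+1)\beta .
\]
Since $\E Y_c^2\le(\theta D+2)^2$, the Cauchy--Schwarz inequality gives
\[
\E\big[Y_c\mathbf 1_{\{c\text{ bad}\}}\big]\le(\theta D+2)\sqrt\eta .
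\]
By taking $D$ large and then $\beta$ small, we can make both $\eta$ and $(\theta D+2)\sqrt\eta$ as small as we wish.

The variables belonging to two checks are independent unless the checks share a bucket. Each check shares buckets with $O(1)$ others. Both sums below therefore have variance $O(M)$, and with probability tending to one,
\begin{equation}
\label{eq:bad}
\sum_c\mathbf 1_{\{c\text{ bad}\}}\le2\eta M,\qquad
\sum_cY_c\mathbf 1_{\{c\text{ bad}\}}\le2(\theta D+2)\sqrt\eta\,M .
\end{equation}
The second sum counts every element in (i). As $M\le3k$, it is at most $k'$ for large $k$ if $6(\theta D+2)\sqrt\eta<\zeta$.
\end{IEEEproof}

\subsection{Evolution of Stage 2}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:most}(ii)]
Condition on a support in $\V_2$ that satisfies \eqref{eq:bad}. For the analysis, declare further checks bad until exactly $\lfloor2\eta M\rfloor$ are bad. The support and the connections of $\V_1$ are independent of this choice. Neighborhoods below are taken in the graph between $\K\cap\V_1$ and the main checks.

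Call an element of $\V_1$ \emph{ambiguous} if it shares two ports with some other element of $\V_1$. Two given elements share two ports with probability $O((MW)^{-2})$. Thus a given element is ambiguous with probability $O(n/(kW)^2)$. By the definition of $W$,
\[
\frac n{(kW)^2}\le\min\left\{\alpha^{2\epsilon},\frac1{\alpha k}\right\}\le k^{-\epsilon}.
\]
The last inequality follows by considering $\alpha\le k^{-1/2}$ and $\alpha>k^{-1/2}$ separately. Elements have degree at most $J+1$, and check degrees are binomial with bounded mean. So the size of a neighborhood of fixed depth has bounded second moment. By the Cauchy--Schwarz and Markov inequalities, with probability tending to one only $o(k)$ non-zero elements have an ambiguous element in such a neighborhood.

Suppose that an unambiguous non-zero element is the only unverified element of $\K\cap\V_1$ at two good checks. The correct guesses at these checks, together with its two ports, give equal non-zero table entries. So Stage 2 cannot stop without verifying it.

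We follow this rule by density evolution \cite{RU01}. There are $(\rho+o(1))k$ non-zero elements in $\V_1$, with probability tending to one. Each independently has degree $j+1$ and is adjacent to a given check with probability $1/(\nu jM)$. Hence the neighborhood of a non-zero element, to any fixed depth, converges in distribution to a tree. In this tree each check is independently good with probability $1-2\eta$. For each $2\le j\le J$, it has an independent Poisson number of children of degree $j+1$, with mean $\kappa/j$. The neighborhoods of two distinct elements converge to independent trees, since they meet with probability $o(1)$.

No check of the tree is \emph{$0$-clear}. A check is \emph{$(t+1)$-clear} if it is good and each of its children has at least two $t$-clear child checks. If the neighborhood has no ambiguous element, induction on $t$ shows that all children of a $t$-clear check are verified when Stage 2 stops. The root is then verified if two of its checks are $t$-clear.

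Let $x_t$ be the probability that a check is $t$-clear. Then $x_0=0$, and
\[
x_{t+1}=(1-2\eta)\exp\left(-\kappa\sum_{j=2}^J\frac{(1-x_t)^j+jx_t(1-x_t)^{j-1}}{j}\right).
\]
In particular $x_1>0$. For $0<x\le1$ we have the identity
\[
\sum_{j=2}^\infty\frac{(1-x)^j+jx(1-x)^{j-1}}j=\big(-\ln x-(1-x)\big)+(1-x)=-\ln x .
\]
It follows that $x_{t+1}\ge(1-2\eta)x_t^{\kappa}$ for $t\ge1$. Since $\kappa<1$,
\[
\liminf_{t\to\infty}x_t\ge(1-2\eta)^{1/(1-\kappa)}.
\]
The constants $\kappa$ and $\zeta$ were fixed before $D$ and $\beta$. We can therefore take $\eta$ so small, and then $t$ so large, that $\rho(1-x_t^2)<\zeta/2$. This is compatible with the choice made for part (i).

The root has at least three checks, so two of them are $t$-clear with probability at least $x_t^2$. By the asymptotic independence of two neighborhoods and Chebyshev's inequality, the number of non-zero elements whose neighborhood is not such a tree is at most $\zeta k/2+o(k)$, with probability tending to one. Adding the $o(k)$ elements close to an ambiguous element leaves at most $k'$ unverified elements for large $k$.
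\end{IEEEproof}
\end{document}
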